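# Fixed-Budget Contract Identification with Small and Large Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal offers outcome-dependent payments to an agent and sees which of $m$ outcomes occurs, but never the action that produced it. We ask how the number of rounds needed to find an $\varepsilon$-optimal contract depends on the size of the agent's action space. Sharp answers have been available for linear contracts and for unrestricted action spaces. With three outcomes and $n$ actions, we show that the answer is $\min\{n^{2/3}\varepsilon^{-8/3},\varepsilon^{-4}\}$ up to logarithmic factors. More generally, for every fixed $m\ge3$ it is
$$\min\{s,\varepsilon^{-(m-1)}\}^{\,1-\frac{2(m-2)}{m(m-1)}}\;\varepsilon^{-4+4/m},$$
where $s$ is the number of simplices needed to describe the agent's best-response regions. In particular, the cost of learning is sublinear in $s$. We prove upper and lower bounds on the failure probability whose exponents match up to logarithmic factors, and give one policy that attains them without knowing $s$ or $\varepsilon$.

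## 1 Introduction

Organisations often pay for results because they cannot see effort. A crowdsourcing platform, for example, can grade a submission as poor, acceptable or excellent, but cannot tell how much work went into it (Ho et al., 2016). The best payment for each grade depends on the options open to the worker and on their costs, which the platform does not know. It can learn about them by running a pilot before adopting a payment scheme. Every trial costs time and money, so we would like to know how long the pilot must be.

We study this question in the hidden-action principal–agent model. Zhu et al. (2023) showed that learning a contract can be very expensive. Their hard instances contain a great many actions, and they left open what happens when there are few. Bacchiocchi et al. (2024) then showed that about $\varepsilon^{-4}$ rounds suffice for a constant number of actions, without a matching lower bound. At the other extreme, the results of Ai et al. (2026) give about $\varepsilon^{-(m+1)}$ rounds for unrestricted action spaces. To our knowledge, the sharp dependence on the size of the action space was known only for one-dimensional families of contracts (Bacchiocchi et al., 2025).

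Higher dimensions bring a new difficulty. A profitable action may be chosen only on a small set of contracts. The principal can search for this set directly, or infer its position from faint changes in the agent's behaviour over a much larger region. An optimal policy has to do both, and has to share the cost of the second task between regions.

Our contributions are as follows. **(i)** We give a policy, Cover and Bisect, whose budget is sublinear in the size $s$ of the best-response diagram. **(ii)** We prove a lower bound that matches it in $s$, $\varepsilon$ and the failure probability together. For three outcomes, this determines the dependence on the number of actions. **(iii)** We show that a bound on $s$ stops helping at $s\approx\varepsilon^{-(m-1)}$. **(iv)** We give a policy that is near optimal for all $s$ and $\varepsilon$ at once.

## 2 Related Work

**Unrestricted Action Spaces** $\quad$ Ho et al. (2016) formulated repeated contracting as a bandit problem, and Zhu et al. (2023) gave regret bounds for general bounded contracts. Ai et al. (2026) proved that the minimax regret is $T^{m/(m+1)}$ up to logarithmic factors. Like them, we work with payment differences, in which the agent's response is monotone. Their guarantee does not improve when the agent has few actions.

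**Finite Action Spaces** $\quad$ The $\varepsilon^{-4}$ bound of Bacchiocchi et al. (2024) is exponential in the number of actions $n$, and polynomial in $m$ for fixed $n$. We instead fix $m$ and seek the exact dependence on the other parameters. For linear contracts, Bacchiocchi et al. (2025) obtain the tight regret $\sqrt{nT}$ when $n\le T^{1/3}$. This corresponds to a budget of $n\varepsilon^{-2}$. Chen et al. (2024) obtain polynomial bounds under stochastic dominance and diminishing returns, and Poiani et al. (2026) study binary actions. We make no such assumptions.

**Locating Jumps** $\quad$ A jump between two unknown levels can be found by halving an interval and comparing sample means at its ends (Cesa-Bianchi et al., 2019; Lazzaro and Pike-Burke, 2025; Bacchiocchi et al., 2025). We use this method along line segments. Our task is to choose few enough segments.

**Convex Approximation** $\quad$ Our covering step uses a functional version of the regions of Macbeath (1952). Their stability and packing properties are classical (Bárány and Larman, 1988; Abdelkader and Mount, 2018). We prove the forms we need, and construct the regions from noisy outcomes.

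## 3 Problem Setting

Fix $m\ge3$ and write $d=m-1$. The outcomes $0,\dots,d$ have known rewards $r\in[0,1]^m$. An *environment* is an unknown finite list of actions. Action $a$ has an outcome distribution $F_a$ and a cost $c_a\ge0$, and some action has cost zero.

Given a contract $p\in[0,1]^m$, the agent maximises $F_a\cdot p-c_a$. Ties are broken in favour of the principal, and then by the order of the list. The principal's expected profit is $u(p)=F_a\cdot(r-p)$ for the chosen action $a$. We write $\mathrm{OPT}=\max_pu(p)$.

A policy with budget $T$ posts at most $T$ contracts adaptively. After each one, it observes an independent outcome drawn from the chosen action's distribution. It then returns a contract $\hat p$. We want to minimise the probability of the failure event
$$\mathcal E_\varepsilon=\{u(\hat p)<\mathrm{OPT}-\varepsilon\}.$$
Throughout, $\varepsilon\le1/2$ and $L=\log(1/\varepsilon)$. The positive constants $c,C,s_0,n_0,\varepsilon_0$ depend only on $m$, and $c,C$ may change between occurrences.

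Adding a constant to all payments does not change the agent's choice. We therefore use the differences $x_j=p_j-p_0$, with $x_0=0$. They range over
$$K=\{x\in\mathbb R^d:|x_i-x_j|\le1\text{ for }0\le i,j\le d\},\qquad [-\tfrac12,\tfrac12]^d\subset K\subset[-1,1]^d.$$
Let $\mu(x)=\min_{0\le j\le d}x_j$. We identify $x$ with the cheapest contract having these differences, namely $p_j=x_j-\mu(x)$. Define
$$U(x)=\max_a\Big\{\sum_{j=1}^dF_{a,j}x_j-c_a\Big\},$$
and let $G(x)=(F_{a,1},\dots,F_{a,d})$ for the action chosen at $x$. Then $U$ is convex and 1-Lipschitz in $\|\cdot\|_\infty$, and $G(x)$ is a subgradient of $U$ at $x$. With $\rho=(r_j-r_0)_{j\ge1}\in K$,
$$u(x)=r_0+\mu(x)+G(x)\cdot(\rho-x).\tag{1}$$
The indicator vector $Y\in\{0,e_1,\dots,e_d\}$ of the observed outcome has mean $G(x)$.

The *size* of an environment is the least number of $d$-simplices with union $K$ on each of which $U$ is affine. Let $\mathcal V(s)$ be the set of environments of size at most $s$. For generic environments, the size is comparable to the number of vertices of the best-response diagram. With $n$ actions it is at most $Cn^{\lfloor m/2\rfloor}$, by the upper bound theorem (McMullen, 1970) applied to the epigraph of $U$. For $m=3$ this is the bound $Cn$ given by Euler's formula.

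Our results are stated in terms of
$$H(s,\varepsilon)=\min\{s,\varepsilon^{-d}\}^{\alpha}\,\varepsilon^{-4+4/m},\qquad \alpha=1-\frac{2(m-2)}{m(m-1)}.$$
For $s\ge\varepsilon^{-d}$ this equals $\varepsilon^{-(m+1)}$.

## 4 Small Action Spaces

We begin with $s\le\varepsilon^{-d}$. The profit is discontinuous, so we replace it by a difference quotient of $U$. For a step $\kappa$ of order $\varepsilon$, let
$$x^+=x+\kappa(\rho-x),\qquad W(x)=r_0+\mu(x)+\frac{U(x^+)-U(x)}{\kappa}.$$
Appendix A.1 shows that
$$u(x)\le W(x)\le u(x^+)+4\kappa.\tag{2}$$
This is the familiar device of moving a contract towards the reward vector (Dütting et al., 2021; Zhu et al., 2023). By (2), it would suffice to learn $U$ to accuracy $\varepsilon^2$. That is too expensive, so our policy, **Cover and Bisect (CB)**, works at a coarser accuracy $\eta$. It has three stages.

First, CB estimates $U$ on a net of mesh $h=s^{-1/d}$, by integrating noisy gradients along the edges of a tree. Any further value of $U$ can then be reached by an edge of length at most $h$. It costs about $h^2/\eta^2$ rounds, rather than $1/\eta^2$.

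Second, CB uses such values to cover the contract space with about $s$ boxes, on each of which $U$ is within $\eta$ of an affine function. These boxes may be very thin and arbitrarily oriented.

Third, in each box CB takes about $(\eta/\varepsilon^2)^{m-2}$ segments directed towards $\rho$, and locates the changes of slope along them by bisection. Convexity extends these measurements to an estimate of $W$ between the segments.

Ignoring logarithms, the total cost is
$$\frac{sh^2}{\eta^2}+\frac{s}{\varepsilon^2}\Big(\frac{\eta}{\varepsilon^2}\Big)^{m-2}.\tag{3}$$
We choose $\eta$ to balance the two terms. The subroutines below are specified in Appendix A.

> **Algorithm 1: Cover and Bisect (CB)**
>
> **Input:** budget $T$, accuracy $\varepsilon$, size bound $s$. The constant $C_1$ depends only on $m$.
>
> 1. Set $h=s^{-1/d}$, $\tau=\varepsilon/C_1$, $\lambda=(h/\tau)^{2/m}$, $\eta=\lambda\tau^2$, $\delta=\tau^2$ and $\kappa=\tau/(1024d)$.
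> 2. Build the tree of Lemma 1.
> 3. While the boxes found so far do not cover $(1-2\delta)K$, choose an uncovered point $o_i$ of this set and compute its matrix $B_i$ by Lemma 3. Write $|v|_i=\|B_i^{-1}v\|_\infty$. Add the box $R_i=\{x:|x-o_i|_i<1/(8d)\}$, and let $R_i'=\{x:|x-o_i|_i\le1/(4d)\}$.
> 4. For each $i$, estimate each coordinate of $G(o_i)$ to accuracy $\tau$. Take a $1/(16d\lambda)$-net $Z_i$ of $\partial R_i$ in $|\cdot|_i$, with at most $C\lambda^{d-1}$ points. Run the bisection of Lemma 5 on $[z,\rho]\cap R_i'$ for every $z\in Z_i$.
> 5. Call $(i,x)$ *admissible* if $x\in R_i$ and $|x^+-x|_i\le1/(16d)$. Choose an admissible pair that maximises the estimate $\widehat W_i(x)$ of Lemma 6 to within $\tau$, and return $x^+$.
>
> If the budget runs out or no pair is admissible, return the zero contract.

### 4.1 Upper Bound

**Theorem 1.** *Let $1\le s\le\varepsilon^{-d}$. In every environment in $\mathcal V(s)$, CB satisfies*
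$$\mathbb P(\mathcal E_\varepsilon)\le3\exp\Big(-\frac{T}{C\,H(s,\varepsilon)L^{m+4}}\Big).$$

*Proof sketch.* Each simplex on which $U$ is affine meets only $O(L^m)$ boxes. This bounds both the number of boxes and the total number of slope changes on the segments. For correctness, optimality forces $U$ to be nearly affine on a short segment from an optimal contract towards $\rho$. Hence a nearly optimal point is admissible, however many actions compete near it. The full proof is in Appendix A.

### 4.2 Lower Bound

The next result shows that neither term in (3) can be avoided.

**Theorem 2.** *Let $r=(0,1,\dots,1)$, $\varepsilon\le\varepsilon_0$ and $s_0\le s\le\varepsilon^{-d}$. For every policy with budget $T$, there is an environment in $\mathcal V(s)$ with at most $s$ actions in which*
$$\mathbb P(\mathcal E_\varepsilon)\ge\frac14\exp\Big(-\frac{CT}{H(s,\varepsilon)}\Big).$$

*Proof sketch.* We build a reference environment with about $s$ blocks of diameter about $h$, each crossed by a flat sheet of optimal contracts. In one block we lower $U$ by a pyramid of depth $\eta$, and hide a better action at its apex. Detecting the pyramid costs about $h^2/\eta^2$ rounds per block. Finding the action directly costs about $\varepsilon^{-2}$ rounds at each of $(\eta/\varepsilon^2)^{m-2}$ positions per block. The full proof is in Appendix B.

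Theorems 1 and 2 show that the budget grows as $s^\alpha$. The exponent is $2/3$ for both $m=3$ and $m=4$, and increases towards one thereafter. A policy that treated the $s$ pieces as separate problems of unit diameter would be suboptimal by a polynomial factor.

## 5 Large Action Spaces

When $s\ge\varepsilon^{-d}$, the finite structure no longer helps. The upper bound in this regime is due in substance to Ai et al. (2026). We include a short fixed-budget version for use in Section 6, based on the parametrisation $q=x+G(x)$ of Minty (1962).

The **Proximal Grid (PG)** policy takes a $\tau$-grid of $[-1,2]^d$. For each grid point $q$, it uses stochastic gradients to find an approximate minimiser $x_q$ of $U(x)+\|x-q\|_2^2/2$ over $K$. It tests the contracts $x_q^+$ and returns the best.

### 5.1 Upper Bound

**Theorem 3.** *In every environment, PG satisfies $\mathbb P(\mathcal E_\varepsilon)\le3\exp(-T\varepsilon^{m+1}/(CL))$.*

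The proof is in Appendix C.

### 5.2 Lower Bound

**Theorem 4.** *Let $r=(0,1,\dots,1)$, $\varepsilon\le\varepsilon_0$ and $s\ge\varepsilon^{-d}$. Every policy has $\mathbb P(\mathcal E_\varepsilon)\ge\frac14\exp(-CT\varepsilon^{m+1})$ in some environment in $\mathcal V(s)$.*

*Proof.* Apply Theorem 2 with size bound $\varepsilon^{-d}$. ∎

For three outcomes the size is $O(n)$, and the environments of Theorem 2 have at most $s$ actions. Theorems 1–3 therefore give the following.

**Corollary 1.** *Let $m=3$, $n\ge n_0$ and $\varepsilon\le\varepsilon_0$. Up to powers of $\log(1/\varepsilon)$, the least budget that ensures failure probability at most $1/10$, for all rewards and all environments with at most $n$ actions, is*
$$\min\{n^{2/3}\varepsilon^{-8/3},\ \varepsilon^{-4}\}.$$

With many outcomes, the diagram can be far larger than the action set, and the learner pays for this.

**Proposition 1.** *Let $m\ge4$, $r=(0,1,\dots,1)$, $n\ge n_0$ and $\varepsilon\le cn^{-2}$. Failure probability at most $1/10$ in all environments with at most $n$ actions requires $T\ge cn^{\lfloor m/2\rfloor-1}\varepsilon^{-2}$.*

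The proof is in Appendix B.4. For $m\ge12$ and $\varepsilon\asymp n^{-2}$, this bound is at least $cn^9$, whereas $H(n,\varepsilon)=o(n^9)$. Thus $s$ cannot in general be replaced by $n$ in Theorem 1.

## 6 Adaptive Algorithm

The principal will rarely know $s$. **Adaptive Cover and Bisect (ACB)** needs only the budget and the rewards. For each $\varepsilon'=2^{-i}$ with $1\le i\le\lceil\log_2T\rceil+2$, it runs PG, and it runs CB for every power of two $s'\in[1,\varepsilon'^{-d}]$. These runs share half the budget equally. The other half is divided equally among the contracts they return. ACB returns the contract with the highest empirical profit.

**Theorem 5.** *Let $T\ge3$. For every $s\ge1$, every $\varepsilon\le1/2$ and every environment in $\mathcal V(s)$, ACB satisfies*
$$\mathbb P(\mathcal E_\varepsilon)\le4\exp\Big(-\frac{T}{C\,H(s,\varepsilon)\log^{m+6}T}\Big).$$

The proof is in Appendix D. This matches Theorems 2 and 4 up to logarithmic factors in the exponent.

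## 7 Discussion

For each fixed $m\ge3$, we have determined the minimax budget for contract identification as a joint function of the accuracy and the size of the best-response diagram, up to logarithmic factors. For three outcomes, this also settles the dependence on the number of actions.

For $m\ge4$, our results in terms of $n$ alone place the budget between $H(n,\varepsilon)$ and $H(n^{\lfloor m/2\rfloor},\varepsilon)$, up to logarithmic factors. They do not close this gap. We have not optimised the dependence on $m$ or the running time. We also do not determine how cumulative regret depends on $s$, since CB freely posts unprofitable contracts.

## References

A. Abdelkader and D. Mount. Economical Delone sets for approximating convex bodies. *SWAT*, 2018.

R. Ai, D. Simchi-Levi and H. Zhong. Minimax-optimal online contract design with unrestricted bounded contracts. arXiv:2609.20353, 2026.

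B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

F. Bacchiocchi, M. Castiglioni, A. Marchesi and N. Gatti. Learning optimal contracts: How to exploit small action spaces. *ICLR*, 2024.

F. Bacchiocchi, M. Castiglioni, A. Marchesi and N. Gatti. Regret minimization for piecewise linear rewards: Contracts, auctions, and beyond. arXiv:2503.01701, 2025.

I. Bárány and D. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 1988.

N. Cesa-Bianchi, T. Cesari and V. Perchet. Dynamic pricing with finitely many unknown valuations. *ALT*, 2019.

Y. Chen, Z. Chen, X. Deng and Z. Huang. Are bounded contracts learnable and approximately optimal? arXiv:2402.14486, 2024.

P. Dütting, T. Roughgarden and I. Talgam-Cohen. The complexity of contracts. *SIAM Journal on Computing*, 2021.

A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.

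E. Hazan and S. Kale. Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization. *JMLR*, 2014.

C.-J. Ho, A. Slivkins and J. W. Vaughan. Adaptive contract design for crowdsourcing markets: Bandit algorithms for repeated principal-agent problems. *JAIR*, 2016.

R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*, 2003.

J. Lazzaro and C. Pike-Burke. Fixed-budget change point identification in piecewise constant bandits. arXiv:2501.12957, 2025.

A. M. Macbeath. A theorem on non-homogeneous lattices. *Annals of Mathematics*, 1952.

P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 1970.

G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 1962.

R. Poiani, M. Bernasconi and A. Celli. Regret minimization in single-dimensional contract-design with binary actions. arXiv:2606.06125, 2026.

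B. Zhu, S. Bates, Z. Yang, Y. Wang, J. Jiao and M. I. Jordan. The sample complexity of online contract design. *EC*, 2023.

# Appendix

## A Proofs for the Small Action Space Upper Bound

### A.1 Preliminaries

We take $C_1\ge4^m$. Since $h\ge\varepsilon$, the parameters of Algorithm 1 satisfy
$$\lambda\ge16,\qquad\eta\le h,\qquad\frac{sh^2}{\eta^2}=\frac{s\lambda^{m-2}}{\tau^2}\le CH(s,\varepsilon).\tag{4}$$

For $x\in K$ and $t\in[0,1]$, let $x(t)=x+t(\rho-x)$ and $g_x(t)=G(x(t))\cdot(\rho-x)$. The function $g_x$ is a subgradient of the convex function $t\mapsto U(x(t))$. It is therefore nondecreasing and integrates to the increments of that function. Also $|g_x|\le2$. By (1), $u(x(t))=r_0+\mu(x(t))+(1-t)g_x(t)$, so
$$|u(x(t))-r_0-\mu(x)-g_x(t)|\le4t.\tag{5}$$
The quotient in $W(x)$ lies between $g_x(0)$ and $g_x(\kappa)$. Together with (5), this proves (2).

**Estimates.** Let $k\ge1$ be an integer, chosen in Appendix A.5. To estimate a mean to accuracy $\gamma$ from observations bounded in absolute value by $b$, we average $\lceil CkLb^2/\gamma^2\rceil$ fresh observations. By Hoeffding's inequality, the estimate is inaccurate with conditional probability at most $\varepsilon^{C'k}$. Here $C'$ can be made as large as we wish by increasing $C$. Lemmas 1–7 assume that all estimates are accurate.

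**Lemma 1.** *After $CkL^4sh^2/\eta^2$ preliminary rounds, $U(x)-U(0)$ can be evaluated to accuracy $\eta/16$ at any $x\in K$ using $CkL^3h^2/\eta^2$ further rounds.*

*Proof.* If we post a uniformly random point of a segment $[x,x']$, then $Y\cdot(x'-x)$ has mean $U(x')-U(x)$ and is bounded by $\|x'-x\|_\infty$.

Let $J=\lceil\log_2(1/h)\rceil\le CL$. For $0\le l\le J$, take a $2^{-l}$-net $X_l\subset K$ with at most $C2^{ld}$ points, with $X_0=\{0\}$. Join each point of $X_l$, $l\ge1$, to a nearest point of $X_{l-1}$. Estimate the increment along every edge to accuracy $\eta/(16(J+1))$. Since $d\ge2$, this costs
$$CkL^3\eta^{-2}\sum_{l\le J}2^{l(d-2)}\le CkL^4h^{2-d}\eta^{-2}=CkL^4sh^2/\eta^2.$$
To evaluate at $x$, estimate one further edge from $x$ to a nearest point of $X_J$, to the same accuracy. Then sum the at most $J+1$ increments on the path to $0$. ∎

### A.2 Constructing the Boxes

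For $x$ in the interior of $K$, define
$$S(x,v)=U(x+v)+U(x-v)-2U(x),\qquad M(x)=\{v:x\pm v\in K,\ S(x,v)\le\eta\}.$$
The set $M(x)\subset[-1,1]^d$ is a symmetric convex body. Let $\|\cdot\|_x$ be the norm with this unit ball. By convexity, $S(x,tv)\le tS(x,v)$ for $t\in[0,1]$.

If $x\in(1-2\delta)K$, then $[-\delta,\delta]^d\subset M(x)$. Indeed, $[-\frac12,\frac12]^d\subset K$ gives $x\pm v\in K$ for $v$ in this cube, and $S(x,v)\le2\delta\le\eta$.

We also write $f_x(y)=U(y)-U(x)-G(x)\cdot(y-x)$. This function is convex and nonnegative, and has the same second differences as $U$.

**Lemma 2.** *On the ball $\{y:\|y-x\|_x\le1/2\}$, the function $f_x$ is $2\eta$-Lipschitz in $\|\cdot\|_x$. For every $y$ in this ball, $M(x)\subset4M(y)$ and $M(y)\subset4M(x)$.*

*Proof.* For $v\in M(x)$ we have $0\le f_x(x+v)\le S(x,v)\le\eta\|v\|_x$. A convex function with values in $[0,\eta]$ on a unit ball is $2\eta$-Lipschitz on the half ball. This gives the first claim.

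Let $v\in M(x)$. Then $y\pm v/2\in x+M(x)$, so $S(y,v/2)\le2\eta$. Hence $v/4\in M(y)$.

Conversely, let $v\in M(y)$. Then $f_x(y+v)+f_x(y-v)\le\eta+2f_x(y)\le2\eta$. The point $y'=2x-y$ lies in $K$ and has $f_x(y')\le\eta/2$. Since $x\pm v/2$ is the midpoint of $y\pm v$ and $y'$, it lies in $K$, and $S(x,v/2)\le3\eta/2$. Hence $v/4\in M(x)$. ∎

The next step uses determinant doubling, as for barycentric spanners (Awerbuch and Kleinberg, 2008).

**Lemma 3.** *For $x\in(1-2\delta)K$, $CL$ evaluations from Lemma 1 suffice to find an invertible matrix $B$ with*
$$\tfrac18\|B^{-1}v\|_\infty\le\|v\|_x\le d\|B^{-1}v\|_\infty\quad\text{for all }v.$$

*Proof.* Start with $B=\delta I$. Test every $z\in(4d)^{-1}\mathbb Z^d$ with $\|z\|_\infty=2$. Accept $z$ if $x\pm Bz\in K$ and the estimate of $S(x,Bz)$ is at most $3\eta/4$. This estimate has error at most $\eta/4$. So acceptance implies $Bz\in M(x)$, and $\|Bz\|_x\le1/2$ implies acceptance.

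If some $z$ is accepted, choose $j$ with $|z_j|=2$, replace column $j$ of $B$ by $Bz$, and repeat. The columns stay in $M(x)$, which gives the right-hand inequality. Each replacement doubles $|\det B|$, which starts at $\delta^d$ and never exceeds $d!$. There are therefore at most $CL$ replacements.

Suppose that at termination some $v$ has $\|B^{-1}v\|_\infty=2$ and $\|v\|_x\le1/4$. Round $B^{-1}v$ towards zero to a test point $z$. Then $\|Bz\|_x\le1/4+d/(4d)=1/2$, so $z$ would have been accepted. This contradiction gives the left-hand inequality. ∎

In particular, $R_i'\subset o_i+M(o_i)/4\subset K$.

### A.3 Counting Boxes and Slope Changes

Fix a cover of $K$ by at most $s$ simplices on which $U$ is affine. Let $n_i\ge1$ be the number of these simplices that meet $R_i'$.

**Lemma 4.** *At every stage of step 3, $\sum_in_i\le CsL^m$. In particular, step 3 ends with at most $CsL^m$ boxes.*

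*Proof.* It suffices to show that a simplex $\sigma$ of the cover, with vertices $w_0,\dots,w_d$, meets at most $CL^m$ of the sets $R_i'$. For each set that it meets, choose $y_i\in\sigma\cap R_i'$.

Put $\delta'=\delta/(48m)$. Label a point of $\sigma$ with barycentric coordinates $t_0,\dots,t_d$ by the integers
$$\big\lfloor\log_{1+1/(2m)}\max\{t_j,\delta'\}\big\rfloor,\qquad 0\le j\le d.$$
There are at most $CL^m$ labels. We show that at most $C$ indices $i$ share a label.

Let $y,y'$ be two chosen points with the same label, and with coordinates $t_j,t_j'$. Then
$$y'-y=\sum_j(t_j'-t_j)(w_j-y).$$
We bound each term in $\|\cdot\|_y$.

If $t_j\ge2\delta'$, then $|t_j'-t_j|\le t_j/(2m)$. Both points $y\pm t_j(w_j-y)$ lie in $\sigma$, where $U$ is affine. So $t_j(w_j-y)\in M(y)$, and the term has norm at most $1/(2m)$.

If $t_j<2\delta'$, then $|t_j'-t_j|\le3\delta'$, and the term has supremum norm at most $6\delta'$. By Lemma 2, $M(y)\supset[-\delta/4,\delta/4]^d$. So the term again has norm at most $24\delta'/\delta=1/(2m)$.

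It follows that $\|y'-y\|_y\le1/2$. Now fix $y$ and consider all $i$ for which $y_i$ has the label of $y$. By two applications of Lemma 2, each norm $\|\cdot\|_{o_i}$ is within a factor 16 of $\|\cdot\|_y$. Hence $\|o_i-y\|_y\le16/4+1/2$.

For two such indices $i<i'$, we have $o_{i'}\notin R_i$. Lemma 3 gives $\|o_{i'}-o_i\|_{o_i}\ge1/(64d)$, and so $\|o_{i'}-o_i\|_y\ge1/(1024d)$. A volume comparison in the norm $\|\cdot\|_y$ bounds the number of these centres by $C$. ∎

Each segment in step 4 has the form $\{z(t):0\le t\le\bar t\}$ with $\bar t\le1$.

**Lemma 5.** *On a segment of box $i$, $Ckn_iL^2/\tau^2$ rounds suffice to produce a function $\hat g$ such that, for every interval $I\subset[0,\bar t]$,*
$$\Big|\int_I(\hat g-g_z)\Big|\le5\tau|I|+4\tau^2.$$

*Proof.* Estimate $g_z$ to accuracy $\tau$ at $0$ and $\bar t$. Split an interval if it is longer than $\tau^2$ and the estimates at its ends differ by more than $2\tau$. To split it, estimate $g_z$ at its midpoint to accuracy $\tau$ and recurse on both halves. On each final interval, let $\hat g$ be the estimate at its left end.

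The function $g_z$ is locally constant outside the at most $2n_i$ endpoints of the intersections of the segment with the simplices. Every interval that is split contains one of these points. So there are at most $4n_i$ splits at each of $CL$ depths. Each split costs $CkL/\tau^2$ rounds.

Consider a final interval $[t,t']$. If its endpoint estimates differ by at most $2\tau$, monotonicity gives $|\hat g-g_z|\le5\tau$ on it. Otherwise its length is at most $\tau^2$, and $|\hat g-g_z|\le\tau+g_z(t')-g_z(t)$ on it. The increments of $g_z$ sum to at most 4, which proves the bound. ∎

### A.4 From Segments to Contracts

The constants in Lemmas 6 and 7 do not depend on $C_1$.

**Lemma 6.** *The data from step 4 give an estimate satisfying $|\widehat W_i(x)-W(x)|\le C\tau$ for all admissible $(i,x)$.*

*Proof.* Put $w=1/(16d\lambda)$. Following the ray from $\rho$ through $x$ until it leaves $R_i$, write $x=\rho+t(z^\circ-\rho)$ with $z^\circ\in\partial R_i$ and $t\in[0,1]$. If $x=\rho$, take $t=0$ and any $z^\circ$.

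Choose $z\in Z_i$ with $|z-z^\circ|_i\le w$, and let $y=\rho+t(z-\rho)$. Then $|y-x|_i\le w$ and $|y^+-x^+|_i\le w$. By admissibility, $x,x^+,y,y^+$ all lie in $R_i'$. In particular, $y$ and $y^+$ lie on the segment $[z,\rho]\cap R_i'$, at parameter distance at most $\kappa$.

Lemma 5 gives an estimate $\hat I$ of $U(y^+)-U(y)$ with error at most $5\tau\kappa+4\tau^2$. With $\widehat G_i$ the estimate of $G(o_i)$, define
$$\widehat W_i(x)=r_0+\mu(x)+\hat I/\kappa+\widehat G_i\cdot(y-x).$$
Writing $f=f_{o_i}$, we have
$$U(x^+)-U(x)=U(y^+)-U(y)+\kappa G(o_i)\cdot(y-x)+[f(x^+)-f(y^+)]-[f(x)-f(y)].$$
By Lemmas 2 and 3, each bracket is at most $2\eta dw=\tau^2/8$ in absolute value. The total error in $\widehat W_i(x)$ is therefore at most $5\tau+5\tau^2/\kappa+2d\tau\le C\tau$. ∎

**Lemma 7.** *Some admissible pair $(i,x)$ has $W(x)\ge\mathrm{OPT}-C\tau$.*

*Proof.* Let $x^*$ be optimal and let $g=g_{x^*}$. From (5), monotonicity and $u(x^*(t))\le\mathrm{OPT}$, we obtain
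$$g(0)\le g(t)\le g(0)+4t,\qquad u(x^*(t))\ge\mathrm{OPT}-4t.\tag{6}$$
Let $x=(1-2\delta)x^*(\tau)$. The function $W$ is $(1+2/\kappa)$-Lipschitz in the supremum norm. So (2) and (6) give
$$W(x)\ge\mathrm{OPT}-4\tau-2\delta(1+2/\kappa)\ge\mathrm{OPT}-C\tau.$$

The point $x$ lies in some $R_i$, and it remains to bound $|x^+-x|_i$. By (6),
$$U(x^*)+U(x^*(2\tau))-2U(x^*(\tau))\le8\tau^2.$$
Scaling these three points by $1-2\delta$ changes the left side by at most $8\delta$. Hence $v=(1-2\delta)\tau(\rho-x^*)$ satisfies $x\pm v\in K$ and $S(x,v)\le16\tau^2\le\eta$. Thus $v\in M(x)$. Now
$$\tau(\rho-x)=\frac{1-\tau}{1-2\delta}\,v+2\tau\delta\,x^*(\tau),$$
and both terms on the right belong to $M(x)$. Lemmas 2 and 3 give $|\tau(\rho-x)|_i\le2\cdot4\cdot8=64$. Therefore $|x^+-x|_i\le64\kappa/\tau=1/(16d)$. ∎

### A.5 Proof of Theorem 1

Suppose that all estimates are accurate. By (2) and Lemmas 6 and 7, the returned contract has profit at least $\mathrm{OPT}-C\tau$. This is at least $\mathrm{OPT}-\varepsilon$ when $C_1$ is large enough.

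By Lemmas 1, 3 and 4, steps 2 and 3 use at most $CkL^{m+4}sh^2/\eta^2$ rounds. By Lemmas 4 and 5, step 4 uses at most
$$C\lambda^{m-2}\sum_i\frac{kn_iL^2}{\tau^2}\le CkL^{m+2}\frac{s\lambda^{m-2}}{\tau^2}$$
rounds. By (4), the total is at most $kT_0$, where $T_0=CH(s,\varepsilon)L^{m+4}$.

Take $k=\lfloor T/T_0\rfloor$. If $k=0$, the theorem is trivial. Otherwise, the same counts show that CB makes at most $\varepsilon^{-C}$ estimates as long as the earlier ones are accurate, whatever the value of $k$. A union bound over the position of the first inaccurate estimate gives failure probability at most $\varepsilon^{C'k-C}$. For large $C'$, this is at most $e^{-k}\le3e^{-T/T_0}$. ∎

## B Proofs for the Lower Bounds

### B.1 Two Tools

Let $U$ be a maximum of finitely many affine functions on $\mathbb R^d$, whose gradients $G$ satisfy $G_j\ge c$ and $\sum_jG_j\le1-c$. We turn it into an environment as follows. Each affine piece $A$ with a full-dimensional region becomes an action. Its distribution is $(1-\sum_jG_j,G)$ and its cost is $U(0)-A(0)$. We list the actions in decreasing lexicographic order of their gradients.

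**Lemma 8.** *In this environment, for each $x$ and all small enough $t>0$,*
$$G(x)=\nabla U\big(x+t(\rho-x)+t^2e_1+\dots+t^{d+1}e_d\big).$$

*Proof.* At this point, the value of a piece $A$ with gradient $G$ is a polynomial in $t$ with coefficients $A(x),\,G\cdot(\rho-x),\,G_1,\dots,G_d$. For small $t$, the unique maximiser is the piece whose coefficients are lexicographically largest. By (1), this is the agent's rule. ∎

The curve in Lemma 8 does not depend on $U$. So if $U'-U$ is $\gamma$-Lipschitz near $x$, the two responses at $x$ differ by $O(\gamma)$, even at a tie. The Kullback–Leibler divergence between their outcome distributions is then $O(\gamma^2)$, since all probabilities are at least $c$.

The second tool is a standard change of measure (Garivier et al., 2019). As in Lazzaro and Pike-Burke (2025), we choose an alternative that the policy rarely reports in a reference environment.

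**Lemma 9.** *Let $\nu_0$ and $(\nu_a)_{a\in\mathcal A}$ be environments, with $|\mathcal A|\ge2$. Suppose there are disjoint sets $N_a$ such that every $\varepsilon$-optimal contract of $\nu_a$ has payment differences in $N_a$. Suppose also that, at every contract, the divergence from the outcome law of $\nu_0$ to that of $\nu_a$ averages at most $D$ over $a$. Then every policy has $\mathbb P(\mathcal E_\varepsilon)\ge\frac14e^{-8DT}$ in some $\nu_a$.*

*Proof.* Let $\mathbb P_a$ be the law of the interaction in $\nu_a$, and let $\hat x$ be the differences of the returned contract. By the chain rule, $\mathrm{KL}(\mathbb P_0,\mathbb P_a)$ averages at most $DT$. So it is at most $4DT$ for at least two indices $a$. At most one index has $\mathbb P_0(\hat x\in N_a)>1/2$.

Hence, for some $a$, the event $E=\{\hat x\notin N_a\}$ has $\mathbb P_0(E)\ge1/2$, and data processing gives
$$4DT\ge\mathbb P_0(E)\log\frac1{\mathbb P_a(E)}-\log2.$$
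In $\nu_a$, the event $E$ implies failure. Rearranging completes the proof. ∎

### B.2 The Reference Environment

Here $r_0=0$ and $\rho=(1,\dots,1)$. Set
$$\theta=\tfrac1{16},\quad\tau=64\varepsilon,\quad h=C_0s^{-1/d},\quad\lambda=(h/\tau)^{2/m},\quad\eta=\lambda\tau^2.$$
Since $h/\tau\ge C_0/64$ and $m\ge3$, a large $C_0$ makes the three ratios
$$\tau/h,\qquad1/\lambda,\qquad\eta/(h\tau)=(\tau/h)^{1-2/m}\tag{7}$$
as small as we need. We then choose $s_0$ so that $h$ is small. Constants do not depend on $C_0$ until the final display of Appendix B.3.

We describe points by $\xi=\rho-x$, and use the linear coordinates
$$z=\frac1d\sum_{i=1}^d\xi_i,\qquad y_i=\xi_i-\xi_d\quad(1\le i<d).$$
On $K$ we have $\xi\in[0,2]^d$. Fix a small constant $\beta>0$. For $j\in h\mathbb Z^{d-1}\cap[-\beta,\beta]^{d-1}$, let
$$\ell_j(\xi)=\big(1+\tfrac12\|j\|_2^2\big)z-j\cdot y,\qquad\ell=\min_j\ell_j.$$
For $z>0$, the minimising $j$ is a grid point nearest to $y/z$. For small $\beta$, the coefficients of $\ell_j$ as a function of $\xi$ lie in $[1/(2d),2/d]$. On $K$ we have $0\le\ell\le z\le2$.

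Next we take an equal-revenue profile, of the kind used in pricing lower bounds (Kleinberg and Leighton, 2003). Let $\mathcal L=4h\mathbb Z\cap[1/2,3/4]$. Take as breakpoints $1/4$, $2$, and
$$b-h,\quad b-4\tau,\quad b,\quad b+4\tau,\quad b+h\qquad(b\in\mathcal L).$$
Let $V$ be continuous and piecewise affine, with slope $-\theta/t$ on the interval whose right end is the breakpoint $t$, and slope $-\theta/2$ beyond $2$. It is convex and decreasing. The reference environment is
$$U_0=V\circ\ell=\max_jV\circ\ell_j.$$
Its gradients in $x$ have the form $q\nabla_\xi\ell_j$ with $q\in[1/32,1/4]$, so they define valid actions. By (1), the profit is $q\ell+\mu\le\theta$ throughout $K$.

For $b\in\mathcal L$ and $j\in2h\mathbb Z^{d-1}\cap[-\beta/2,\beta/2]^{d-1}$, define the *block*
$$Q_{j,b}=\{\xi:\|y-jz\|_\infty\le hz/2,\ |\ell_j(\xi)-b|\le h\}.$$
There are $M\ge ch^{-d}$ blocks. They are disjoint, and $\ell=\ell_j$ on $Q_{j,b}$. On a block, $\ell_j/z=1+O(\beta^2)$. So for small $\beta$ and $h$, every block lies in $\{\xi\in[0.3,0.9]^d\}$, which is inside $K$ and has $\mu=0$. Each block has diameter at most $Ch$.

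For $b\in\mathcal L$, let $\chi_b$ be the affine function that agrees with $V$ at $b\pm3\tau$. The slope of $V$ jumps at $b$ by $\Delta_b=4\theta\tau/(b(b+4\tau))\in[\tau/4,\tau]$. For $|t-b|\le4\tau$,
$$\chi_b(t)-V(t)=\tfrac12\Delta_b\,(3\tau-|t-b|).$$
By concavity, $\chi_b-V$ is negative outside $[b-3\tau,b+3\tau]$. Moreover,
$$\chi_b-V\le2\tau^2,\qquad(\chi_b-V)(b+\tfrac52\tau)\ge\tau^2/16.\tag{8}$$
The slope of $\chi_b$ is $-\bar q$, where $\bar q=\theta(b+2\tau)/(b(b+4\tau))$. It satisfies
$$\bar q\,(b+\tfrac52\tau)=\theta\Big(1+\frac{\tau(b+10\tau)}{2b(b+4\tau)}\Big)\ge\theta+\frac{\theta\tau}2.\tag{9}$$

### B.3 Proof of Theorem 2

**The pyramid.** Fix a block $Q=Q_{j,b}$. It is defined by $2d$ affine inequalities $\phi_l\ge0$, where the $\phi_l$ are the functions $hz/2\pm(y_i-j_iz)$ and $h\pm(\ell_j-b)$.

An *apex* is a point $a$ with $\ell_j(a)=b$ whose coordinates satisfy $\|y/z-j\|_\infty\le h/4$. Every apex has $\phi_l(a)\ge ch$ for all $l$. Define
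$$P_a(\xi)=\max\Big\{0,\ \min_l\frac{\phi_l(\xi)}{\phi_l(a)}\Big\}.$$
This function vanishes outside $Q$, is concave on $Q$, and is $C/h$-Lipschitz. It equals 1 at $a$. It never exceeds 1, because the last two ratios average to 1.

We claim that $U_0-\eta P_a$ is convex. It is continuous and piecewise affine, and is locally convex away from $\partial Q$. By restricting to generic lines, it suffices to check the jump in the normal derivative at generic points of the facets of $Q$.

Across a facet $y_i-j_iz=\pm hz/2$, the minimising grid point changes by $h$ in one coordinate. Across a facet $\ell_j=b\pm h$, the slope of $V$ changes by at least $ch$, since the next breakpoint is at least $h/2$ away. In both cases, the normal derivative of $U_0$ increases by at least $ch$. That of $\eta P_a$ changes by at most $C\eta/h$, which is smaller by (7). This proves the claim.

**The hidden action.** Define the alternative environment by
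$$U_a=\max\{U_0-\eta P_a,\ \chi_b\circ\ell_j-\eta\}.$$
Its gradients are within $O(\tau)$ of gradients of $U_0$, so they define valid actions. We call the second term the hidden action.

Since $U_0\ge V\circ\ell_j$, the hidden action attains the maximum only where
$$\eta(1-P_a)\le(\chi_b-V)\circ\ell_j\le2\tau^2.$$
This forces $|\ell_j-b|\le3\tau$ and $P_a\ge1-2/\lambda$. The latter condition defines the set
$$N_a=a+(2/\lambda)(Q-a),$$
which lies in the interior of $Q$.

By Lemma 8, the responses in $U_a$ and $U_0$ agree outside $Q$. They differ by $O(\eta/h)$ wherever the hidden action is not chosen. Where it is chosen, they are $\bar q\nabla\ell_j$ and $q\nabla\ell_j$ with $q\in\{\theta/b,\theta/(b+4\tau)\}$, so they differ by $O(\tau)$. The divergence from one round is therefore at most
$$C(\eta/h)^2\,\mathbf 1\{\xi\in Q\}+C\tau^2\,\mathbf 1\{\xi\in N_a\}.\tag{10}$$

**The gap.** Outside $N_a$, the profit is at most $\theta+C\eta/h$. By (7), this is at most $\theta+\theta\tau/8$.

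Now consider $\xi=(1+5\tau/(2b))a\in Q$, where $\ell_j=b+5\tau/2$. By (7), $\eta(1-P_a)\le C\eta\tau/h<\tau^2/16$ at this point. So by (8) the hidden action is the unique best response, and by (9) the profit is at least $\theta+\theta\tau/2$. Since $3\theta\tau/8>\varepsilon$, every $\varepsilon$-optimal contract corresponds to a point of $N_a$.

**The size.** The function $U_0$ has $O(h^{-d})$ affine pieces. Within $K$, the region of each piece is a polytope with $O(1)$ facets, so it is a union of $O(1)$ simplices. The function $U_a$ differs from $U_0$ only on the four regions that make up $Q$. On each of these it is a maximum of at most $2d+1$ affine functions. Hence both its size and its number of actions are at most $Ch^{-d}$, which is at most $s$ for large $C_0$.

**Averaging.** The sets $N_a$ have diameter at most $Ch/\lambda$. Place apexes so that their values of $y/z$ form a grid whose spacing is a large constant times $h/\lambda$. This gives the same number $M'\ge c\lambda^{m-2}$ of apexes in each block, with all the sets $N_a$ disjoint.

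Averaging (10) over the $MM'$ apexes, and using $(\eta/h)^2=\tau^2\lambda^{2-m}$, gives
$$D\le C\Big(\frac{(\eta/h)^2}{M}+\frac{\tau^2}{MM'}\Big)\le Ch^d\tau^2\lambda^{2-m}\le\frac{C}{H(s,\varepsilon)}.$$
Lemma 9 completes the proof. ∎

### B.4 Proof of Proposition 1

Keep $\theta$, $\tau$ and the coordinates $(z,y)$. Let $b=1/2$, and define $V$ as before using only the breakpoints $1/4,\,b-4\tau,\,b,\,b+4\tau,\,2$. Let $t=\lfloor m/2\rfloor-1$, and group $2t$ of the coordinates of $y$ into pairs $(v_l,v_l')$.

Let $N=\lfloor cn\rfloor$ and $\gamma=c\tau$ for a small $c$. For $w\in N^{-1}\mathbb Z\cap[-1,1]$, put $A_{l,w}=2wv_l-w^2-v_l'$. For $a\in(2/N)\mathbb Z^t\cap[-\beta,\beta]^t$, define
$$U_0=V(z)+\gamma\max_{l,w}A_{l,w},\qquad U_a=\max\Big\{U_0,\ \chi_b(z)+\frac\gamma t\sum_lA_{l,a_l}\Big\}.$$
These environments have at most $n$ actions, and there are at least $cn^t$ indices $a$.

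Let $N_a$ be the set where the added action attains the maximum. On it, $|z-b|\le3\tau$, and (8) gives $\max_wA_{l,w}-A_{l,a_l}\le2t\tau^2/\gamma$ for every $l$. This is less than $N^{-2}$ when $\varepsilon n^2$ is small enough. If $|v_l-a_l|\ge1/N$, a neighbouring grid point $w$ has $A_{l,w}-A_{l,a_l}\ge N^{-2}$. So $|v_l-a_l|<1/N$ for every $l$ on $N_a$, and these sets are disjoint.

The responses in $U_0$ and $U_a$ agree outside $N_a$, where the profit is at most $\theta+C\gamma$. On $N_a$ they differ by $O(\tau)$.

Finally, take $z=b+5\tau/2$, $v_l=a_l$ and $v_l'=a_l^2$, with any remaining coordinate zero. At this point $A_{l,w}=-(a_l-w)^2$, so the added action is the unique best response by (8). Its profit is at least $\theta+\theta\tau/2-C\gamma$ by (9). For small $c$, the gap exceeds $\varepsilon$. Lemma 9 now applies with $D\le C\tau^2n^{-t}$. ∎

## C Proof for the Large Action Space Upper Bound

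We use the following result of Hazan and Kale (2014). Consider a 1-strongly convex function on a compact convex set, with unbiased stochastic subgradients of norm at most $b$. Then $N$ subgradient calls give a point whose suboptimality is $O(b^2(\log(1/\zeta)+\log\log N)/N)$ with probability at least $1-\zeta$.

*Proof of Theorem 3.* Take $\tau$ and $\kappa$ as in Algorithm 1, and let $\Psi_q(x)=U(x)+\|x-q\|_2^2/2$. Its stochastic subgradient $Y+x-q$ is bounded. For each of the $O(\tau^{-d})$ grid points, PG spends $CkL/\tau^2$ rounds computing $x_q$, and as many estimating $u(x_q^+)$ to accuracy $\tau$. The total is at most $CkL\varepsilon^{-(m+1)}$.

Let $x^*$ be optimal, and let $q$ be a grid point nearest to $x^*+G(x^*)$. With probability at least $1-e^{-k}$, all profit estimates are accurate and
$$C\tau^2\ge\Psi_q(x_q)-\Psi_q(x^*)=f_{x^*}(x_q)+\tfrac12\|x_q-x^*\|_2^2+(x^*+G(x^*)-q)\cdot(x_q-x^*).$$
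Since $f_{x^*}\ge0$, this implies $\|x_q-x^*\|_2\le C\tau$ and $f_{x^*}(x_q)\le C\tau^2$. Therefore
$$W(x_q)\ge r_0+\mu(x_q)+G(x^*)\cdot(\rho-x_q)-f_{x^*}(x_q)/\kappa\ge\mathrm{OPT}-C\tau.$$
By (2), the returned contract is $\varepsilon$-optimal for large $C_1$. Taking the largest $k$ that the budget allows proves the theorem. ∎

## D Proof for the Adaptive Algorithm

*Proof of Theorem 5.* Let $X=T/(C_2H(s,\varepsilon)\log^{m+6}T)$ for a large constant $C_2$. We may assume $X\ge1$. Since $H(s,\varepsilon)\ge\varepsilon^{-2}$, this gives $\varepsilon\ge T^{-1/2}$.

ACB makes $P\le C\log^2T$ runs, and one of its accuracies satisfies $\varepsilon'\in(\varepsilon/4,\varepsilon/2]$. If $s\le\varepsilon'^{-d}$, consider the run of CB at this accuracy with $s'\in[s,2s)$. It has $H(s',\varepsilon')\le CH(s,\varepsilon)$. Otherwise consider the run of PG, for which $\varepsilon'^{-(m+1)}\le CH(s,\varepsilon)$.

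This run has budget $\lfloor T/(2P)\rfloor$. By Theorem 1 or Theorem 3, it returns an $\varepsilon/2$-optimal contract except with probability $3e^{-X}$.

By Hoeffding's inequality, all $P$ empirical profits are accurate to $\varepsilon/4$ except with probability $2P\exp(-cT\varepsilon^2/P)$. For large $C_2$, this is at most $e^{-X}$. Outside these two events, ACB returns an $\varepsilon$-optimal contract. ∎
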